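# Asymptotically nonexpansive mappings of unknown rate under convex constraints: a rotundity criterion in separable Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be a known nonempty closed convex subset of a separable real Hilbert space, such as the solution set of a pseudomonotone variational inequality. We ask when a single method can find a point of $\mathrm{Fix}(T)\cap K$ for every asymptotically nonexpansive $T$ for which this set is nonempty. The method may evaluate $T$ finitely often in each step, but knows nothing about the Lipschitz constants of its powers. We prove that a norm convergent method exists if and only if countably many compact sets cover those boundary points of $K$ that lie on a boundary segment or at which the Kadec–Klee property fails. When the condition holds, a deterministic exhaustive search suffices. When it fails, every randomized method succeeds with probability less than $3/4$ for some $T$. For bounded $K$, the existence of a weakly convergent method depends on the boundary segments alone.

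**Keywords.** Asymptotically nonexpansive mapping; Hierarchical variational inequality; Parameter-free method; Rotundity; Kadec–Klee property; Resisting oracle.

## 1. Introduction

Throughout, $H$ is a separable real Hilbert space, $P_D$ is the metric projection onto a closed convex set $D$, and $\mathrm{Fix}(T)$ is the fixed point set of $T$. Following Goebel and Kirk [10], we call $T:H\to H$ asymptotically nonexpansive if
$$\|T^mx-T^my\|\le(1+\theta_m)\|x-y\|\quad\forall x,y\in H,\ m\ge1,$$
for some sequence $\theta_m\downarrow0$. Such a sequence is a *rate* of $T$. For a closed convex set $C$ and $A:H\to H$, we write $\mathrm{VI}(C,A)$ for the set of $x\in C$ with $\langle Ax,y-x\rangle\ge0$ for all $y\in C$.

Ceng [4] studied the problem of finding $x^*\in\Omega:=\mathrm{Fix}(T)\cap K$ such that
$$\langle Gx^*,p-x^*\rangle\ge0\quad\forall p\in\Omega. \tag{1.1}$$
In his setting $K=\mathrm{Fix}(S)\cap\mathrm{VI}(C,A)$, where $S$ is a strict pseudocontraction and $A$ is pseudomonotone and Lipschitz. The operator $G=\rho F-f$ is Lipschitz and strongly monotone. The set $K$ is closed and convex, and every closed convex set occurs, with $A=0$ and $S=I$. His first algorithm is
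$$\begin{cases}
w_n=T^nx_n+\sigma_n(T^nx_n-T^nx_{n-1}),\qquad y_n=P_C(w_n-\tau_nAw_n),\\
z_n=\alpha_nf(x_n)+(I-\alpha_n\rho F)T^nP_{C_n}(w_n-\tau_nAy_n),\\
x_{n+1}=\beta_nx_n+\gamma_nz_n+\delta_nSz_n,
\end{cases} \tag{1.2}$$
where $C_n$ is a half-space containing $C$. The step $\tau_n$ comes from a line search, so the Lipschitz constant of $A$ need not be known. The weights $\alpha_n$, however, must satisfy $\theta_n/\alpha_n\to0$, so a rate of $T$ must be known. This asymmetry suggests a question.

*For which data $(C,A,S)$ can a line search, or any other device, also remove the need to know a rate of $T$?*

The usual convergence theorems either restrict the rate, as in Schu [20], or tie the parameters to it, as in Lim and Xu [15], Kim and Xu [14], Cai, Shehu and Iyiola [3], and Ceng et al. [5]. Without an additional constraint there are two notable exceptions. The ergodic means of Hirano and Takahashi [12] use no rate, but their convergence is weak. The scheme of Dehghan [7], which extends [16], converges strongly, but it projects onto closed convex hulls defined through infinitely many values of $T$. To our knowledge, the question above has not been studied.

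The answer depends only on the shape of $K$. Let $\partial K$ be the boundary of $K$ in $H$, and put
$$\begin{aligned}
\mathrm{Fl}(K)&=\text{the union of all nondegenerate segments contained in }\partial K,\\
\mathrm{Nk}(K)&=\{p\in\partial K:\text{ some sequence in }K\text{ converges to }p\text{ weakly but not in norm}\}.
\end{aligned}$$
These are the points at which rotundity and the Kadec–Klee property fail. Call a set *thin* if countably many compact sets cover it. We consider methods that know $K$, access $T$ only through evaluations, and must work whenever $\Omega\neq\emptyset$. We prove the following.

- A norm convergent method exists if and only if $\mathrm{Fl}(K)\cup\mathrm{Nk}(K)$ is thin.
- For bounded $K$, a weakly convergent method exists if and only if $\mathrm{Fl}(K)$ is thin.
- Neither criterion changes if the method may be randomized and need only succeed with probability $3/4$.

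In infinite dimensions, for example, a ball constraint can be handled without a rate, whereas one linear inequality cannot.

Several ideas are borrowed. The combination of rotundity and the Kadec–Klee property goes back to Fan and Glicksberg [9]. De Bernardi, Miglierina and Molho [6] showed that local uniform rotundity stabilizes intersections of perturbed convex sets. Our algorithm uses Gold's device of enumerating refutable hypotheses [11], and its last step follows Mosco's stability argument [17]. The lower bound uses a resisting oracle in the sense of Nemirovsky and Yudin [18], and a condensation argument familiar from Hurewicz's theorem (see [13]). It is analogous to Bakushinskii's theorem [1] that an ill-posed problem cannot be regularized without the noise level. The computability of fixed points of nonexpansive mappings, for which no rate is involved, was analyzed by Neumann [19].

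Section 2 defines methods and collects three lemmas. Section 3 proves the criteria, and Section 4 applies them to concrete constraints.

## 2. Preliminaries

We write $\to$ for norm convergence and $\rightharpoonup$ for weak convergence. The closed ball is $B(u,\rho)$, and $D^\rho=\{x:\mathrm{dist}(x,D)\le\rho\}$. Put $\mathrm{res}(x)=\|x-Tx\|$. Let $\mathcal T(K)$ be the class of asymptotically nonexpansive mappings $T:H\to H$ with $\mathrm{Fix}(T)\cap K\ne\emptyset$.

**Definition 2.1.** A *method* consists of a probability space of seeds $\xi$ and $H$-valued rules
$$q_n=q_n(\xi,y_1,\dots,y_{n-1}),\qquad x_n=x_n(\xi,y_1,\dots,y_{n-1}),\qquad n\ge1.$$
It is run on $T$ by answering each query $q_n$ with $y_n=Tq_n$, and its outputs are the $x_n$. The rules may depend on $K$ and $G$ in any way. We require only that they give random vectors whenever the $y_i$ are random vectors. A method is *deterministic* if there is just one seed, in which case this requirement is void.

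Every algorithm that evaluates $T$ finitely often per iteration is a method: one repeats the latest iterate between evaluations.

The first two lemmas are classical. We include their short proofs.

**Lemma 2.1** (see [10, 15]). Let $T$ be asymptotically nonexpansive. Then $\mathrm{Fix}(T)$ is closed and convex. If $x_n\rightharpoonup x$ and $\mathrm{res}(x_n)\to0$, then $Tx=x$.

*Proof.* By continuity, $\mathrm{Fix}(T)$ is closed, and $T^mx\to x$ implies $Tx=x$. If $p,q\in\mathrm{Fix}(T)$ and $x=(1-s)p+sq$ with $0\le s\le1$, then
$$\|T^mx-x\|^2\le\big((1+\theta_m)^2-1\big)s(1-s)\|p-q\|^2\to0.$$
For the last assertion, pass to a subsequence with $\|x_n-x\|\to b$. Since $x_n-T^mx_n\to0$ for each $m$,
$$b^2+\|x-T^mx\|^2=\lim_n\|x_n-T^mx\|^2\le(1+\theta_m)^2b^2.$$
Hence $T^mx\to x$. □

**Lemma 2.2** (cf. [8, 10]). If $T$ is asymptotically nonexpansive and $\mathrm{Fix}(T)\neq\emptyset$, then
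$$\mathrm{dist}(u,\mathrm{Fix}(T))\le\sup_j\|T^ju-u\|\le(2+\theta_1)\,\mathrm{dist}(u,\mathrm{Fix}(T))\quad\forall u\in H.$$

*Proof.* The second bound follows from the triangle inequality. Put $\phi(x)=\limsup_j\|T^ju-x\|^2$. Since $\phi-\|\cdot\|^2$ is continuous and convex, $\phi$ has a minimizer $c$, and $\phi(x)\ge\phi(c)+\|x-c\|^2$ for all $x$. From $\phi(T^mc)\le(1+\theta_m)^2\phi(c)$ we get $T^mc\to c$. Thus $Tc=c$, and $\|u-c\|^2\le\phi(u)$. □

**Lemma 2.3.** Let $D$ be nonempty, closed and convex, and let $\rho,\rho',s,s'\ge0$.

(i) $\|P_{D^\rho}x-P_{D^{\rho'}}x'\|^2\le\|x-x'\|^2+(\rho-\rho')^2$.

(ii) Let $\Psi(x,\rho,s)$ be obtained by moving $x$ towards $P_Dx$ through the distance $\min\{s,(\mathrm{dist}(x,D)-\rho)^+\}$. Then
$$\|\Psi(x,\rho,s)-\Psi(x',\rho',s')\|\le\|x-x'\|+|\rho-\rho'|+|s-s'|.$$

*Proof.* (i) Assume $\delta=\rho'-\rho\ge0$. Denote the two projections by $y,y'$, and put $a=x-y$, $a'=x'-y'$. Since $\mathrm{dist}(y',D^\rho)\le\delta$, we have $\langle a,y'-y\rangle\le\delta\|a\|$. Since $B(y,\delta)\subset D^{\rho'}$, we have $\langle a',y-y'\rangle\le-\delta\|a'\|$. Adding gives $\langle a-a',y'-y\rangle\le\delta\|a-a'\|$. Therefore
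$$\|x-x'\|^2\ge\|y-y'\|^2-2\delta\|a-a'\|+\|a-a'\|^2\ge\|y-y'\|^2-\delta^2.$$

(ii) The map $\Psi(\cdot,\rho,s)$ is the proximity operator of $s\,\mathrm{dist}(\cdot,D^\rho)$, so it is nonexpansive [2]. The dependence on $\rho$ and $s$ is clear from the definition. □

## 3. Main results

In this section $K\subset H$ is nonempty, closed and convex, and $G:H\to H$ is Lipschitz and $\eta$-strongly monotone. For $T\in\mathcal T(K)$, the unique solution of (1.1) is denoted by $x^*$.

A *test* is a sequence of conditions, each of which can be checked by finitely many evaluations of $T$. A mapping *passes* if it satisfies all of them. A *certificate* is a nonempty bounded set $Z\subset K$ together with a test such that $\inf_Z\mathrm{res}=0$ for every $T\in\mathcal T(K)$ that passes.

Fix a countable dense set $U\subset K$ and compact sets $\Sigma_1,\Sigma_2,\ldots\subset K$. We use the following countable list, in which $u\in U$, the numbers $\rho,\delta>0$ are rational, and $L,m$ are positive integers.

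**(C1)** $Z=B(u,\rho)$, provided this ball lies in $K$. The test is $\|T^ju-u\|\le\rho$ for all $j$.

**(C2)** $Z=\Sigma_m\cap B(u,\rho)$, provided this set is nonempty. Fix finite $1/j$-nets $N_j\subset Z$. The test is $\min_{N_j}\mathrm{res}\le L/j$ for all $j$.

**(C3)** $Z=K\cap B(u,\rho)$. The test requires that $T$ be $L$-Lipschitz, that $\|T^ju-u\|\le\delta$ for all $j$, and that $\mathrm{res}(x)\ge2(1+L)\delta$ for all $x\in K$ with $\|x-u\|=\rho$. By continuity, the first and last requirements can be checked on countable dense sets.

**(C4)** $Z=K$ with the empty test, provided $K$ is bounded.

**Algorithm 3.1.**

**Initialization:** Enumerate the list as $Z_1,Z_2,\dots$, and choose a dense sequence in each $Z_i$.

**Iterative Steps:** For $n\ge1$, obtain $x_n$ as follows.

*Step 1.* For $i\le n$, let $c_{n,i}$ minimize $\mathrm{res}$ over the first $n$ chosen points of $Z_i$.

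*Step 2.* Let $Q_n$ consist of those $c_{n,i}$ for which $\mathrm{res}(c_{n,i})\le1/i$ and the first $n$ conditions of the $i$th test hold.

*Step 3.* If $Q_n=\emptyset$, put $x_n=0$. Otherwise let $x_n$ minimize over $Q_n$ the function
$$s_n(x)=\max_{v\in Q_n}\langle Gx+Gv,x-v\rangle.$$

**Lemma 3.1.** Each of (C1)–(C4) is a certificate. For $T\in\mathcal T(K)$, we have $\max_{Q_n}\mathrm{res}\to0$, where the maximum over the empty set is $0$. If $T$ passes the $i$th test, then $Q_n$ meets $Z_i$ for all large $n$.

*Proof.* The first assertion is clear for (C2) and (C4), and it follows from Lemma 2.2 for (C1). Suppose $T$ passes (C3), and let $d=\mathrm{dist}(\cdot,\mathrm{Fix}(T))$. Then $d(u)\le\delta$, while $d(x)\ge\mathrm{res}(x)/(1+L)\ge2\delta$ for $x\in K$ with $\|x-u\|=\rho$. For $p\in\Omega$, convexity gives $d\le\delta$ on $[u,p]\subset K$. This segment therefore misses the sphere, and $p\in Z$.

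A test that is not passed is refuted at some finite step. If the $i$th test is passed, then $\mathrm{res}(c_{n,i})\to0$, so $c_{n,i}\in Q_n$ eventually. Given $i_0$, it follows that for large $n$ every index $i\le i_0$ is either refuted or has $\mathrm{res}(c_{n,i})\le1/i_0$. Step 2 imposes the same bound for $i>i_0$. □

**Theorem 3.1.** Let $T\in\mathcal T(K)$, and let $\{x_n\}$ be generated by Algorithm 3.1.

(i) If the sets $\Sigma_m$ cover $\mathrm{Fl}(K)\cup\mathrm{Nk}(K)$, then $x_n\to x^*$.

(ii) If $K$ is bounded and the sets $\Sigma_m$ cover $\mathrm{Fl}(K)$, then $x_n\rightharpoonup x^*$.

*Proof.* By Lemmas 2.1 and 3.1, all weak cluster points of a sequence chosen from the sets $Q_n$ lie in $\Omega$.

**Step 1.** We show that $\mathrm{dist}(x^*,Q_n)\to0$ in each of three situations. By Lemma 3.1, it suffices to find, in every neighborhood of $x^*$, a certificate whose test is passed.

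(a) *$\Omega$ meets $\mathrm{int}\,K$.* By convexity there are points $a\in\Omega\cap\mathrm{int}\,K$ arbitrarily near $x^*$. Take $\rho$ small with $B(a,2\rho)\subset K$, and $u\in U$ with $(2+\theta_1)\|u-a\|\le\rho$. Then (C1) is passed.

(b) *$x^*\in\Sigma_m$ for some $m$.* Take $\rho$ small, $\|u-x^*\|\le\rho$ and $L\ge2+\theta_1$. Then (C2) is passed.

(c) *$\Omega=\{x^*\}$ and $x^*\in\partial K\setminus\mathrm{Nk}(K)$.* For each $\rho>0$ there is $c>0$ such that
$$\mathrm{res}(x)\ge c\quad\text{whenever } x\in K\text{ and }\rho/2\le\|x-x^*\|\le2\rho.$$
Otherwise Lemma 2.1 would give a sequence in $K$ converging to $x^*$ weakly but not in norm. Choose $L\ge1+\theta_1$, then $\delta\le c/(2+2L)$, and then $u\in U$ with $\|u-x^*\|\le\min\{\rho/2,\delta/(2+\theta_1)\}$. Then (C3) is passed.

**Step 2.** We show that $\mathrm{dist}(x^*,Q_n)\to0$ implies $x_n\to x^*$. Choose $v_n\in Q_n$ with $v_n\to x^*$, and let $w_n$ attain the maximum in $s_n(v_n)$. Strong monotonicity gives
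$$0\le s_n(v_n)\le2\langle Gv_n,v_n-w_n\rangle-\eta\|v_n-w_n\|^2.$$
Thus $\{w_n\}$ is bounded. Its weak cluster points lie in $\Omega$, so (1.1) yields $s_n(v_n)\to0$. Next,
$$2\langle Gv_n,x_n-v_n\rangle+\eta\|x_n-v_n\|^2\le s_n(x_n)\le s_n(v_n).$$
Hence $\{x_n\}$ is bounded, and (1.1) gives $\liminf\langle Gv_n,x_n-v_n\rangle\ge0$. Therefore $x_n-v_n\to0$.

**Step 3.** If (a) fails, then $\Omega\subset\partial K$, so either $\Omega=\{x^*\}$ or $x^*\in\mathrm{Fl}(K)$. Under (i), one of (a)–(c) therefore holds. Under (ii), the only case not covered by (a) or (b) is $\Omega=\{x^*\}$. Then (C4) makes $Q_n$ eventually nonempty, and the bounded sequence $\{x_n\}$ has $x^*$ as its only weak cluster point. □

We turn to necessity and distinguish two cases.

**Case A.** $\mathrm{Fl}(K)$ is not thin.

**Case B.** $\mathrm{Nk}(K)$ is not thin.

The plan is to confine the fixed points to a narrow cylinder over a segment that meets $K$ only near one end. Once the method has gone to that end, we move the segment into a direction that has not been queried, and relocate its intersection with $K$. The next lemma supplies moves that are almost orthogonal to any given finite-dimensional subspace.

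A *segment* is now an affine map $\sigma:[0,1]\to H$, which we also identify with its image. It is *pinned* if $\sigma(0)\in K$ and $\sigma(1/4)\notin K$. Its *head* is $\sigma([0,1/4])$. If $\sigma$ is pinned, then $\sigma([1/4,1])$ misses $K$ by convexity.

**Lemma 3.2.** In either case there are $\varepsilon>0$ and nonempty families $\mathcal S_0,\mathcal S_1,\dots$ of pairs $(\sigma,h)$, where $0<h\le1$ and $\sigma$ is a pinned segment in a fixed bounded set, with the following properties.

(i) If $(\sigma,h)\in\mathcal S_k$ and $W\supset\sigma$ is a finite-dimensional subspace, then some $(\sigma',h')\in\mathcal S_{k+1}$ satisfies $h'\le h$ and
$$\mathrm{dist}(x,W)\ge4h,\qquad\mathrm{dist}(P_Wx,\sigma)\le4^{-k-2}h\quad\forall x\in\sigma'. \tag{3.1}$$

(ii) In Case A there are a unit vector $v$ and $c\in\mathbf R$ such that $(-1)^k(\langle x,v\rangle-c)\ge\varepsilon$ on the head of every segment from $\mathcal S_k$.

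(iii) In Case B, the segment $\sigma'$ in (i) can be chosen with $\mathrm{dist}(x,W)\ge\varepsilon$ on its head.

*Proof.* A *contact* is a pair $(\omega,\nu)$ in which $\omega$ is a possibly constant segment in $\partial K$. If $\mathrm{int}\,K\ne\emptyset$, then $\nu$ is a unit outer normal to $K$ along $\omega$. Such a normal exists: support $K$ at the midpoint of $\omega$. If $\mathrm{int}\,K=\emptyset$, then $\nu=0$. In both situations,
$$\mathrm{dist}(x,H\setminus K)\le\langle\nu,\omega(s)-x\rangle\quad\forall x\in K,\ s\in[0,1]. \tag{3.2}$$
We give contacts the separable metric $\max_s\|\omega(s)-\omega'(s)\|+\|\nu-\nu'\|$.

**Step 1.** We select a family of contacts. In Case A, start with all contacts whose segment is nondegenerate. In Case B, let $\mathrm{Nk}_\ell$ be the set of $p\in\partial K$ for which there are $a_j\in K$ with $a_j\rightharpoonup p$ and $\|a_j-p\|\to\ell$. By convexity, $\mathrm{Nk}(K)=\bigcup_m\mathrm{Nk}_{1/m}$. Fix $\ell>0$ such that $\mathrm{Nk}_\ell$ is not thin, and start with all constant contacts at points of $\mathrm{Nk}_\ell$.

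Delete every relatively open subfamily whose segments have thin union. By the Lindelöf property, all deleted segments together have thin union. So the remaining family $\mathcal P$ is nonempty, and no nonempty open subset of $\mathcal P$ has thin union. In such a subset the pairs of endpoints cannot form a relatively compact set.

Consequently every nonempty open subset of $\mathcal P$ contains a sequence $(\omega_i,\nu_i)$ such that, for all $s$,
$$\omega_i(s)\rightharpoonup\bar\omega(s),\qquad g(s):=\lim_i\|\omega_i(s)-\bar\omega(s)\|\ \text{ exists},\qquad\gamma:=\max g>0. \tag{3.3}$$

Let $s_1\le1/3$ and $s_2\ge2/3$. Affine extrapolation gives $g(0)\le2g(s_1)+g(s_2)$ and $g(1)\le g(s_1)+2g(s_2)$. As $g$ is convex, it follows that $g\ge\gamma/3$ throughout $[0,1/3]$ or throughout $[2/3,1]$.

Either every nonempty open subset of $\mathcal P$ contains a sequence of the first kind, or some nonempty open subset contains only sequences of the second kind. In the latter event, replace $\mathcal P$ by that subset. Now replace each segment by the relevant third, reparametrized on $[0,1]$. This operation is a homeomorphism onto its image. We may thus require in (3.3) that
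$$\gamma/3\le g(s)\le\gamma\quad\forall s\in[0,1]. \tag{3.4}$$

Finally fix $(\omega^*,\nu^*)\in\mathcal P$. In Case A let $\ell$ be the length of $\omega^*$. In both cases restrict $\mathcal P$ to the open ball of radius $\ell/100$ about this contact.

**Step 2.** We define $\mathcal S_k$. Let $(\omega,\nu)\in\mathcal P$, let $W$ be finite-dimensional, and let $0<\tau\le\min\{4^{-k-6},\ell/100\}$. Take a sequence satisfying (3.3) and (3.4) within distance $\tau$ of $(\omega,\nu)$. Then $\bar\omega\subset K$, $\|\bar\omega(s)-\omega(s)\|\le\tau$ and $\gamma\le2\tau$. Since $\|\nu_i-\nu\|\le\tau$, weak convergence also gives
$$\limsup_i\langle\nu_i,\omega_i(s)-\bar\omega(s)\rangle\le\tau\gamma. \tag{3.5}$$

In Case A put $\sigma^0(s)=\bar\omega(s)$ for even $k$, and $\sigma^0(s)=\bar\omega(1-s)$ for odd $k$.

In Case B the segments $\omega,\omega_i,\bar\omega$ are points $p,p_i,\bar p$. Fix $i$ with $\langle\nu_i,p_i-\bar p\rangle<2\tau\gamma$. Since $p_i\in\mathrm{Nk}_\ell$, there is $a\in K$ with
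$$\langle\nu_i,p_i-a\rangle<2\tau\gamma,\qquad\|P_{W+\mathbf Rp}(a-p_i)\|\le\tau,\qquad\big|\|a-p_i\|-\ell\big|\le\tau.$$
Put $\sigma^0(s)=(1-s)a+s\bar p$.

In both cases $\bar\omega\subset\sigma^0\subset K$. By (3.2), (3.5) and the choices just made, there is $z\notin K$ within $2\tau\gamma$ of $\sigma^0(1/4)$. Define
$$\sigma(s)=\sigma^0(s)+4s\big(z-\sigma^0(1/4)\big),\qquad h=\gamma/16.$$
Then $\sigma$ is pinned, and every point of $\bar\omega$ is within $8\tau\gamma$ of $\sigma$. Let $\mathcal S_k$ consist of all pairs obtained in this way. All these segments lie in one bounded set.

In Case A, $\sigma$ is pointwise within $2\tau$ of $\omega$, with the orientation reversed for odd $k$. Hence (ii) holds with
$$v=(\omega^*(0)-\omega^*(1))/\ell,\qquad c=\langle\omega^*(1/2),v\rangle,\qquad\varepsilon=\ell/5.$$
In Case B we have $\sigma(s)=p+(1-s)w+O(\tau)$, where $w\perp W+\mathbf Rp$ and $\|w\|=\ell+O(\tau)$. For small $\tau$, the head is then at distance at least $\varepsilon:=\ell/5$ from $W$.

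In both cases, as $\tau\to0$ and uniformly for $x\in\sigma$,
$$\mathrm{dist}(P_Wx,P_W\omega)=O(\tau),\qquad\mathrm{dist}(x,W)\ge\mathrm{dist}(\omega,W)-O(\tau). \tag{3.6}$$

**Step 3.** We verify (i) and (iii). Let $(\sigma,h)\in\mathcal S_k$ arise from $\omega_i,\bar\omega,\gamma,\tau$, and let $W\supset\sigma$ be any finite-dimensional subspace. Uniformly in $s$,
$$P_W\omega_i(s)\to P_W\bar\omega(s),\qquad\mathrm{dist}(\omega_i(s),W)^2\to\mathrm{dist}(\bar\omega(s),W)^2+g(s)^2.$$
For some $i$ and all $s$, we therefore have
$$\mathrm{dist}(\omega_i(s),W)>\gamma/4=4h,\qquad\mathrm{dist}(P_W\omega_i(s),\sigma)<9\tau\gamma=144\tau h<4^{-k-2}h.$$
Apply Step 2 to $(\omega_i,\nu_i)$, $W$ and $k+1$, with a sufficiently small new value of $\tau$. By (3.6), the resulting pair satisfies (i), and also (iii) in Case B. □

We next turn such moves into a mapping. Fix $M\ge3$. A *schedule* is a sequence of *stages* $j=1,2,\dots$. Stage $j$ has a finite-dimensional subspace $W_j\supset W_{j-1}$, where $W_0=\{0\}$. It also has a closed convex set $D_j=D_j+W_j^\perp$, a speed $\chi_j\in(0,1]$ and a bound $M_j\ge M$.

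The stages are grouped into consecutive *epochs* $k=0,1,\dots$. There may be a last epoch, which then has infinitely many stages. Epoch $k$ consists of the following, in this order.

- A *lift*, omitted when $k=0$. Here $W_j=W_{j-1}\oplus\mathbf Re_k$ for a unit vector $e_k\perp W_{j-1}$, and $D_j=\{x:\langle x,e_k\rangle\ge3h_k\}$. We require $1\ge h_1\ge h_2\ge\dots>0$.
- A *tube*. Its space $W_j$ is denoted by $V_k$, and $D_j=\{x:\mathrm{dist}(P_{V_k}x,\sigma_k)\le r_k\}$, where $\sigma_k\subset V_k\cap B(0,M-2)$ is a segment and $0<r_k\le1$.
- One or more *gates*. They share the space $V_k\oplus\mathbf Ru_k$, where $u_k\perp V_k$ is a unit vector. Their sets are $D_j=\{x:\langle x,u_k\rangle\in I_j\}$, for decreasing compact intervals $I_j\subset[0,1]$.

We use the words lift, tube and gate for the sets $D_j$ as well, and impose two conditions.

**(S1)** For $k\ge1$, the tube of epoch $k$ lies in the lift of epoch $k$. Each of its points is within $4^{-k}h_k$ of the tube of epoch $k-1$, and within the same distance of every gate of that epoch.

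**(S2)** $4\chi_{j+1}\sum_{i\le j}\chi_i^{-1}\le2^{-j}$ for all $j\ge1$. In particular, $\chi_j\downarrow0$.

Write $k(j)$ for the epoch of stage $j$, and put
$$\lambda_l(x)=\min\{h_l,(\langle x,e_l\rangle-h_l)^+\},\qquad\rho_j(x)=\sum_{l>k(j)}4^{-l}\lambda_l(x),$$
where the sum runs over the epochs that exist. Thus a point that is high in a later lift direction is allowed to violate the earlier constraints slightly. Define
$$E_j=\{x:\mathrm{dist}(x,D_j)\le\rho_j(x)\},\qquad p_jx=P_{D_j^{\rho_j(x)}}x,\qquad R_j=p_j\circ\dots\circ p_1,\quad R_0=I.$$

Travel along the polygon $x,R_1x,R_2x,\dots$, with speed $\chi_j$ on its $j$th side. The vertex $R_jx$ is reached at time
$$t_j(x)=\sum_{i\le j}\chi_i^{-1}\|R_ix-R_{i-1}x\|.$$
If these times are bounded, the polygon has finite length, and we then remain at its limit. Let $\Phi_tx$ be the position at time $t$. Finally put
$$Y=\{x:\|(P_{W_j}-P_{W_{j-1}})x\|\le M_j\ \ \forall j\},\qquad T=\Phi_1\circ P_Y. \tag{3.7}$$
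The projection $P_Y$ truncates the components in the orthogonal blocks $W_j\ominus W_{j-1}$ separately.

**Lemma 3.3.** For every schedule, the mapping (3.7) is asymptotically nonexpansive, and
$$\sup_{x\in H}\|T^{m+1}x-T^mx\|\to0,\qquad\mathrm{Fix}(T)=Y\cap\bigcap_jE_j.$$
If stage $j$ is a tube, then $D_j\subset E_1\cap\dots\cap E_j$.

*Proof.* The $j$th side is parallel to $W_j$, and $e_l\perp W_j$ for $l>k(j)$. Hence $\rho_j$ is constant along the first $j$ sides, $p_j$ is constant along the $j$th side, and $R_jx\in E_j$.

**Step 1.** We show that
$$x\in E_1\cap\dots\cap E_{j-1}\ \Longrightarrow\ [x,p_jx]\subset E_1\cap\dots\cap E_{j-1}. \tag{3.8}$$
A lift changes no $\mathrm{dist}(\cdot,D_i)$ with $i<j$, and it can only increase $\rho_i$. A gate changes no $\rho_i$. It affects only the distances to earlier gates of the same epoch, and for those (3.8) holds because the intervals are nested.

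Let stage $j$ be the tube of epoch $k$. Consider the inequalities
$$\mathrm{dist}(z,D_i)\le\rho_j(z)+\sum_{k(i)<l\le k}4^{-l}h_l\qquad(i<j). \tag{3.9}$$
They hold on $E_1\cap\dots\cap E_{j-1}$, because $\lambda_l\le h_l$. Conversely, suppose they hold at $z$. If $i$ is the lift of an epoch $l\le k$, the right side is at most $h_l$. Thus $\langle z,e_l\rangle\ge2h_l$ and $\lambda_l(z)=h_l$. So each right side equals $\rho_i(z)$, and (3.9) describes $E_1\cap\dots\cap E_{j-1}$ exactly.

By (S1) and induction on $k$, every point of $E_j$ satisfies (3.9). This proves the last assertion of the lemma. It also proves (3.8): both endpoints satisfy (3.9), the left sides are convex, and $\rho_j$ is constant on $[x,p_jx]$.

By (3.8), the polygon issued from any point of a trajectory is the rest of that trajectory. The limit of a polygon, if it exists, lies in all the closed sets $E_j$ and is stationary. Hence $\Phi_{s+t}=\Phi_s\Phi_t$.

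Each $p_j$ preserves $Y$. Indeed, after a tube the whole $W_j$-component has norm at most $M$, while a lift or gate keeps its one-dimensional block within its bound. Since $Y$ is closed and convex, we obtain $T^m=\Phi_mP_Y$.

As $P_{W_j}Y$ is bounded, $t_j^*:=\sup_Yt_j$ is finite. For $m\ge t^*_j$ we have $T^mx\in E_j$ and $\|T^{m+1}x-T^mx\|\le\chi_{j+1}$. The two displayed assertions of the lemma follow.

**Step 2.** We estimate the Lipschitz constant of $R_j$. Fix $x,x'$ and put $d_l=|\lambda_l(x)-\lambda_l(x')|$. The $e_l$ are orthonormal, so $\sum d_l^2\le\|x-x'\|^2$. For a stage $i$ of epoch $k$,
$$|\rho_i(x)-\rho_i(x')|^2\le\sum_{l>k}4^{-l}d_l^2. \tag{3.10}$$

By Lemma 2.3(i), one projection increases the squared distance between corresponding vertices by at most (3.10). Consecutive gates of one epoch compose to a single projection, since their intervals are nested and are enlarged by the same amount. Each epoch therefore contributes (3.10) at most three times.

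The lift of epoch $l$ also yields a decrease of $d_l^2$. It replaces the coordinate $s=\langle\cdot,e_l\rangle$ by
$$\max\{\max\{s,2h_l\},\,3h_l-\rho\},\qquad\text{where }0\le\rho\le h_l.$$
The functions $\max\{s,2h_l\}$ and $\lambda_l$ are nondecreasing in $s$, and their sum is $1$-Lipschitz. So the inner maximum reduces the squared distance by at least $d_l^2$, and the outer maximum is the projection already counted.

Summing over the stages up to $j$, we get
$$\|R_jx-R_jx'\|^2\le\|x-x'\|^2-\sum_{1\le l\le k(j)}d_l^2+\sum_{l\ge1}3l\,4^{-l}d_l^2\le(1+\kappa_j)\|x-x'\|^2. \tag{3.11}$$
Here $\kappa_j=0$ if $k(j)$ is the last epoch, and $\kappa_j=3(k(j)+1)4^{-k(j)-1}$ otherwise. With $\kappa_0=3/4$, the sequence $\{\kappa_j\}$ is nonincreasing and tends to $0$.

The function $\rho_j$ is $\kappa_j$-Lipschitz. Since every $R_i$ is $2$-Lipschitz, (S2) shows that $\chi_{j+1}t_j$ is $2^{-j}$-Lipschitz.

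**Step 3.** We estimate the Lipschitz constant of $\Phi_m$ on $Y$. Let $x,x'\in Y$. If $t_j(x),t_j(x')\le m$ for all $j$, then letting $j\to\infty$ in (3.11) gives $\|\Phi_mx-\Phi_mx'\|\le\|x-x'\|$.

Otherwise let $j$ be the first index at which one of these times exceeds $m$, say $t_j(x)>m$. With $\Psi$ associated with $D_j$ as in Lemma 2.3,
$$\Phi_mx=\Psi\big(R_{j-1}x,\ \rho_j(x),\ \chi_j(m-t_{j-1}(x))\big).$$
Let $z'$ be the same expression with $x'$ in place of $x$. By Lemma 2.3(ii) and Step 2,
$$\|\Phi_mx-z'\|\le(1+2\kappa_{j-1}+2^{1-j})\|x-x'\|.$$
If $t_j(x')\ge m$, then $z'=\Phi_mx'$. If not, then $z'=R_jx'$ and
$$\|\Phi_mx'-z'\|\le\chi_{j+1}(m-t_j(x'))\le\chi_{j+1}(t_j(x)-t_j(x'))\le2^{-j}\|x-x'\|.$$
When $m\ge t^*_J$, we must have $j>J$. Thus, for every $J\ge0$, the mapping $T^m$ is $(1+2\kappa_J+2^{1-J})$-Lipschitz for all $m\ge t^*_J$, where $t^*_0=0$. □

**Theorem 3.2.** Let any method be given.

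(i) If $\mathrm{Fl}(K)$ is not thin, there is $T\in\mathcal T(K)$ for which the outputs converge weakly to a point of $\Omega$ with probability less than $3/4$.

(ii) If $\mathrm{Nk}(K)$ is not thin, there is $T\in\mathcal T(K)$ for which the outputs converge in norm to a point of $\Omega$ with probability less than $3/4$.

In both statements $T$ can be chosen with $\sup_{x\in H}\|T^{m+1}x-T^mx\|\to0$.

*Proof.* We use Lemma 3.2, in Case A for (i) and in Case B for (ii). Choose $M\ge3$ so that all its segments lie in $B(0,M-2)$, and put $\delta_n=2^{-n}/100$. We build a nonrandom schedule together with a simulated run $q_n,x_n,y_n$ of the method.

**Step 1.** We describe how an epoch is opened. For epoch $0$, choose $(\sigma_0,h_1)\in\mathcal S_0$, and use the bound $M$ for all its stages. Take $W=\mathbf Rv$ in Case A and $W=\{0\}$ in Case B.

Suppose epoch $k\ge1$ is to be opened after $n$ queries. Choose a finite-dimensional subspace $W$ containing all previous spaces, and a common bound $M'\ge M$ for the stages of the new epoch, such that
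$$\mathbb P\Big(\max_{i\le n}\mathrm{dist}(q_i,W)>h_k\Big)\le\delta_n,\qquad\mathbb P\Big(\max_{i\le n}\|q_i\|>M'\Big)\le\delta_n. \tag{3.12}$$
This is possible because $H$ is separable. Lemma 3.2, applied to $(\sigma_{k-1},h_k)$ and $W$, gives $(\sigma_k,h_{k+1})\in\mathcal S_k$. Let $e_k$ be the normalized point of least norm in $P_{W^\perp}\sigma_k$. By (3.1), $\langle\cdot,e_k\rangle\ge4h_k$ on $\sigma_k$. Append the lift.

For every $k\ge0$, let $V_k$ be spanned by $W$, $\sigma_k$, the vector $e_k$ if present, and a unit vector that strictly separates $\sigma_k([1/4,1])$ from $K$. Choose
$$0<r_k\le\min\{4^{-k-2}h_{k+1},\ \varepsilon/4\}$$
smaller than the separation gap, and append the tube. Its intersection with $K$ lies in the weakly open set
$$U_k=\{x:\mathrm{dist}(P_{V_k}x,\sigma_k([0,1/4]))<2r_k\}.$$

Since $K$ is not thin, $K\not\subset V_k$. Put $a_k=\sigma_k(0)$. By convexity there is $a_k'\in K\setminus V_k$ within $r_k$ of $a_k$. Let $u_k$ be the normalized component of $a_k'$ orthogonal to $V_k$. Append a gate with interval $[0,\langle a_k',u_k\rangle]\subset[0,r_k]$. All speeds, here and below, are taken small enough for (S2).

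To check (S1), let $k\ge1$ and let $x$ belong to the new tube. Then $\langle x,e_k\rangle\ge4h_k-r_k\ge3h_k$, and by (3.1),
$$\mathrm{dist}(P_Wx,\sigma_{k-1})\le r_k+4^{-k-1}h_k\le\tfrac12\,4^{-k}h_k.$$
This bounds both the distance from $x$ to the old tube and $|\langle x,u_{k-1}\rangle|$. The old intervals lie in $[0,r_{k-1}]$, and $r_{k-1}\le4^{-k-1}h_k$. Hence (S1) holds.

**Step 2.** We describe round $n$. The answers $y_1,\dots,y_{n-1}$ determine the random vectors $q_n$ and $x_n$. Let $k$ be the current epoch and $I$ the interval of its latest gate.

Pick an interior point of $I$ that is not an atom of $\langle q_n,u_k\rangle$. Around it choose a nondegenerate compact interval $I'\subset I$ and a speed $\chi$ so small that
$$\mathrm{dist}(I',\partial I)>\chi,\qquad\mathbb P\big(\mathrm{dist}(\langle q_n,u_k\rangle,I')\le\chi\big)\le\delta_n. \tag{3.13}$$
Append this gate. Let $y_n$ be the value at $q_n$ of the mapping (3.7) formed from the finitely many stages defined so far. This value depends continuously on $q_n$, so $y_n$ is a random vector.

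If $\mathbb P(x_n\in U_k)>2/3$, put $n_k=n$ and open epoch $k+1$. Otherwise remain in epoch $k$.

The rounds produce a schedule. Let $T$ be its mapping, to which Lemma 3.3 applies.

**Step 3.** We show that $\Omega\ne\emptyset$. Suppose there is a last epoch $k$. Its nested intervals have a common point, so some $a\in[a_k,a_k']\subset K$ lies in all its gates. This point also lies in its tube and in $Y$. By Lemma 3.3, $a\in\Omega$. Moreover $\rho_j=0$ throughout the last epoch, so $\mathrm{Fix}(T)$ lies in its tube, and
$$\Omega\subset U_k. \tag{3.14}$$

Suppose there are infinitely many epochs. If $j$ is the tube of epoch $k$, then $a_k\in K\cap Y\cap E_1\cap\dots\cap E_j$. Hence $\|a_k-Ta_k\|\le\chi_{j+1}\to0$. By Lemma 2.1, any weak cluster point of the bounded sequence $\{a_k\}$ lies in $\Omega$.

**Step 4.** We show that the simulated run is the true run on $T$ with probability at least $0.97$. The exceptional events in (3.12) and (3.13) have total probability at most $3\sum\delta_n=0.03$. Fix a seed outside them, and a round $n$ of epoch $k$.

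By (3.12), the blocks of $q_n$ belonging to later epochs are not truncated by $P_Y$, and $\lambda_l(P_Yq_n)=0$ for all $l>k$. So the true and simulated polygons agree through the gate added in round $n$, and $\rho_j(P_Yq_n)=0$ throughout epoch $k$.

When that gate begins, the $u_k$-coordinate is the projection of $\langle q_n,u_k\rangle$ onto $I$. By (3.13), its distance from $I'$ exceeds $\chi$. This side therefore takes more than one unit of time, and later stages do not affect $Tq_n$. Thus $Tq_n=y_n$ for every $n$, and the two runs coincide by induction.

**Step 5.** We show that the simulated run succeeds with probability at most $2/3$.

If there is a last epoch $k$, then $\mathbb P(x_n\in U_k)\le2/3$ for all large $n$. By (3.14), weak convergence to a point of $\Omega$ forces $x_n\in U_k$ eventually. Fatou's lemma gives the bound.

If there are infinitely many epochs, each event
$$\{x_{n_k}\in U_k\ \text{ and }\ x_{n_{k+1}}\in U_{k+1}\}$$
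has probability greater than $1/3$. So, with probability at least $1/3$, infinitely many of them occur. Consider such a seed.

In Case A, Lemma 3.2(ii) gives $(-1)^k(\langle x,v\rangle-c)\ge\varepsilon/2$ on $U_k$. Hence $\{x_n\}$ does not converge weakly.

In Case B, Lemma 3.2(iii) gives $\|(P_{V_{k+1}}-P_{V_k})x\|\ge\varepsilon/2$ on $U_{k+1}$. The projections $P_{V_{k+1}}-P_{V_k}$ have mutually orthogonal ranges, so they tend to zero uniformly on compact sets. Hence $\{x_n\}$ does not converge in norm.

By Step 4, the true run succeeds with probability at most $2/3+0.03<3/4$. □

Theorems 3.1 and 3.2 together give the characterization.

**Theorem 3.3.** Let $K$ be a nonempty closed convex subset of a separable real Hilbert space, and let $G$ be Lipschitz and strongly monotone. The following are equivalent.

(a) $\mathrm{Fl}(K)\cup\mathrm{Nk}(K)$ is thin.

(b) Some deterministic method converges in norm to the solution of (1.1) for every $T\in\mathcal T(K)$.

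(c) Some method converges in norm to a point of $\Omega$ with probability at least $3/4$ for every $T\in\mathcal T(K)$.

If $K$ is bounded, the same equivalence holds with weak convergence in (b) and (c), and with $\mathrm{Fl}(K)$ alone in (a).

**Remark 3.1.** If a rate $\{\theta_n\}$ is supplied, the obstruction disappears for every $K$. Let $Z=K\cap B(u,\rho)$. For each $n$, start from $z_0=u$ and put
$$z_{i+1}=P_Z\big(\tfrac12(z_i+T^jz_i)\big),$$
where $j\in\{n,n+1\}$ maximizes $b_i=\|T^jz_i-z_i\|$. If $p\in Z\cap\mathrm{Fix}(T)$, then
$$\|z_{i+1}-p\|^2\le(1+\theta_n)^2\|z_i-p\|^2-b_i^2/4,$$
and hence $\min_{i<n}b_i^2\le16\rho^2\big(\theta_n(2+\theta_n)+1/n\big)$. Take these inequalities, for all $n$, as a test. Since $\mathrm{res}(z_i)\le(2+\theta_1)b_i$, they define a certificate. With these certificates added, Algorithm 3.1 converges in norm for every $T\in\mathcal T(K)$ having the given rate, by Lemma 3.1 and Step 2 of Theorem 3.1.

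**Remark 3.2.** We compare these results with earlier work and record their limits.

(i) Suppose $K=\mathrm{Fix}(S)\cap\mathrm{VI}(C,A)$ violates (a). Then no line search, parameter rule or randomization can make (1.2) converge in norm to a solution for all $T\in\mathcal T(K)$. This remains true under the hypothesis $T^nx_n-T^{n+1}x_n\to0$ of [4], which our counterexamples satisfy along every sequence.

(ii) When (a) holds, Theorem 3.1 needs no rate, in contrast to [3, 4, 5, 14, 15]. It gives norm convergence, in contrast to [12]. It uses finitely many evaluations per step, in contrast to [7].

(iii) Algorithm 3.1 is an exhaustive search that uses complete knowledge of $K$. It establishes existence, and we make no claim about its efficiency. We have not optimized the constant $3/4$. For unbounded $K$, we prove only the necessity of the criterion for weak convergence.

## 4. Applications

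Let $H$ be infinite-dimensional. Call $K$ *solvable* if it satisfies Theorem 3.3(a). We use the fact, a consequence of Baire's theorem, that balls and spheres of an infinite-dimensional Hilbert space are not thin.

**Example 4.1.** The whole space is solvable, because its boundary is empty. So is every nonempty finite intersection of closed balls. Indeed, each boundary point lies on one of the spheres, so $\mathrm{Fl}(K)=\mathrm{Nk}(K)=\emptyset$.

**Example 4.2.** For a half-space, $\mathrm{Fl}(K)$ is a hyperplane. For $K=B(0,1)+[-e,e]$, where $e\ne0$ may be arbitrarily short, $\mathrm{Fl}(K)$ contains the unit sphere of $e^\perp$. In both cases even weak convergence for all $T\in\mathcal T(K)$ is impossible.

**Example 4.3.** If $K$ has empty interior and more than one point, then $\mathrm{Fl}(K)=K$. By Baire's theorem and convexity, such a set is thin exactly when its closed bounded subsets are compact. In the setting of [4], take $C=H$, $S=I$ and a bounded linear monotone operator $A$. Then $K=\ker A$, which is solvable exactly when $A=0$ or $\dim\ker A<\infty$.

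**Example 4.4.** A solvable set need be neither strictly convex nor locally compact. In $\mathbf R^2\oplus\ell^2$, consider
$$K_1=\{(s,t,y):s,t\ge0,\ \|y\|^4\le st\},\qquad K_2=\{(s,t,y):s,t\ge0,\ \|y\|^2\le st\}.$$
The boundary of $K_1$ is given by $\|y\|^2=\sqrt{st}$. Along a boundary segment the left side is convex and the right side is concave, so $y$ and $st$ are constant. Thus $\mathrm{Fl}(K_1)$ consists of the two half-axes.

If points of $K_1$ converge weakly to a boundary point, then $\limsup\|y_n\|^2\le\sqrt{st}=\|y\|^2$, so they converge in norm. Hence $K_1$ is solvable. The cone $K_2$ is not, because its whole boundary is a union of rays.

**Example 4.5.** The weak and strong criteria differ. In $\ell^2$, with standard basis $\{\mathbf e_j\}$, let
$$K=\Big\{x:\ \sum_{j\ge1}2^{-j}x_j^2+\mathrm{dist}(x,B(0,1))^2\le\tfrac18\Big\}.$$
This set is bounded, and $\mathrm{Fl}(K)=\emptyset$ because the defining function is strictly convex.

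For each $y\perp\mathbf e_1$ with $\|y\|\le1/2$, there is $s\in[0,1/2]$ such that $p=s\mathbf e_1+y\in\partial K$. For suitable numbers $\mu_n\to1$, the points $\mu_n(p+\frac12\mathbf e_n)$ lie in $K$ and converge to $p$ only weakly. So the projection of $\mathrm{Nk}(K)$ onto $\mathbf e_1^\perp$ contains a ball, and $\mathrm{Nk}(K)$ is not thin.

For this constraint, Algorithm 3.1 converges weakly to $x^*$ for every $T\in\mathcal T(K)$, but no method converges in norm to a solution for every such $T$.
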